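\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cv}{\mathrm{CV}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}

\title{On the efficiency of cross-validated skew normal estimation:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimate of the skew normal shape parameter can diverge, and a penalty is the usual cure. Zhang and Wang (2024) chose the penalty coefficient by multifold cross-validation. Their main theorem states that, under an asymmetric model, the selected coefficient is $o_p(\sqrt n)$ and the resulting estimator is asymptotically efficient. We give a short, self-contained proof. All it requires of the selected coefficient is that it validates at least as well as zero. The proof also gives more: the coefficient is bounded in probability, the estimator is within $O_p(1/n)$ of the maximum likelihood estimator, and the search may range over the whole parameter space.
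\end{abstract}

\section{Introduction}

Asymmetry is a common feature of data, and the skew normal family of \citet{azz} describes it by adding one shape parameter to the normal model. Likelihood inference for this parameter is delicate. Its estimate can be infinite in finite samples, and it converges slowly at symmetry, where the Fisher information is singular \citep{chi}. \citet{aav} kept the estimate finite by a penalty with a fixed coefficient $\lambda$. \citet{zw} replaced the fixed coefficient by a $K$-fold cross-validated one, $\lambda_{cv}$. Their Theorem 3.1 says that this costs nothing away from symmetry: $\lambda_{cv}/\sqrt n\to0$ in probability, and the maximum penalised likelihood estimator (MPLE) is asymptotically efficient.

Theirs is the only proof of this theorem that we know. It expands the training estimates along the whole path $0\le\lambda\le\omega_0n$, inverts the penalised information matrix, and introduces a further estimate on each validation sample. It then minimises a quadratic in $\lambda/\sqrt n$ whose coefficients themselves depend on $\lambda$. Related results also rest on a study of the path. \citet{dhh} obtain limit laws under leave-one-out tuning in smooth models by treating the estimate, its derivative in $\lambda$ and the tuning parameter as one Z-estimator. For the lasso in linear regression, \citet{cd} show that the $K$-fold coefficient is at most of order $\sqrt n$ by comparing the criterion across ranges of $\lambda$, and find its limit law through equicontinuity of the path. See \citet{mcl} for regularised least squares.

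We make two contributions. The first is a proof that compares only the fits at $\lambda_{cv}$ and at $0$. The validation likelihoods force the penalised training fits to be root-$n$ consistent before anything is known about the size of $\lambda_{cv}$. The penalty then moves all $K$ fits in nearly the same direction, while the $K$ validation scores nearly sum to zero, so that Taylor's formula leaves a quadratic loss and almost no linear gain. The second contribution is the rate $\lambda_{cv}=O_p(1)$, which comes out of the same calculation.

Several ingredients are borrowed. Comparing an optimiser with a single competitor is the basic inequality of M-estimation \citep{vdg}. \citet{aav} compared the penalised and unpenalised likelihood equations for a fixed coefficient. The cancellation of scores is implicit in the coefficient $b_{\lambda/n}$ of \citet{zw}, and a related cancellation of noise in differences of cross-validation criteria is discussed by \citet{wag}, following \citet{yang}. For the global behaviour of the likelihood we use the argument of \citet{wald}; see also \citet[Section 5.2]{vdv}.

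Section 2 defines the estimator, Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Methodology}

We recall the model and the procedure of \citet{zw}, and state the conditions used below.

\subsection{Location-scale model}

For $\psi=(\mu,\eta,\theta)^T\in\R^3$, put $\sigma=e^\eta$, $\alpha=\sinh\theta$, $\delta=\tanh\theta$ and $\xi=\mu-\sigma\delta\sqrt{2/\pi}$. With $\phi$ and $\Phi$ the standard normal density and distribution function, the skew normal density is
\[
f(y;\psi)=2\sigma^{-1}\phi(x)\Phi(\alpha x),\qquad x=(y-\xi)/\sigma .
\]
Its mean is $\mu$, its variance is $\sigma^2(1-2\delta^2/\pi)$ and its skewness index is $\frac{4-\pi}{2}\delta^3(\pi/2-\delta^2)^{-3/2}$. The last is strictly increasing in $\delta$, so $\psi$ is identifiable.

Let $y_1,\dots,y_n$ be an i.i.d.\ sample from $f(\cdot\,;\psi_0)$, where $\theta_0\ne0$. We call a random point \emph{root-$n$ consistent} if it equals $\psi_0+O_p(n^{-1/2})$. The moment estimator $(\tilde\mu,\tilde\eta,\tilde\theta)$ is one such point, by the delta method.

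\subsection{Maximum penalised likelihood estimation}

For $A\subset\{1,\dots,n\}$, define the centred log-likelihood and the score
\[
l_A(\psi)=\sum_{i\in A}\log\frac{f(y_i;\psi)}{f(y_i;\psi_0)},\qquad S_A=\nabla l_A(\psi_0).
\]
Centring changes none of the estimates. We omit $A$ for the full sample. For $\lambda\ge0$, the MPLE $\hat\psi_{A,\lambda}$ maximises $l_A(\psi)-\lambda\pen(\theta)$ over a region $\Omega\subset\R^3$, which may depend on $n$ and on the data. As usual, optimisers are taken to exist with probability tending to one and are chosen measurably. With $\e_3=(0,0,1)^T$, the penalised likelihood equation is
\begin{equation}\label{eq:score}
\nabla l_A(\psi)=\lambda\pen'(\theta)\,\e_3 .
\end{equation}
We use two conditions.
\begin{itemize}
\item[(A1)] The penalty is non-negative, it is twice continuously differentiable near $\theta_0$, and $\pen'(\theta_0)\ne0$.
\item[(A2)] The region $\Omega$ contains a root-$n$ consistent point $\psi^{(0)}$, and any root-$n$ consistent sequence of MPLEs solves \eqref{eq:score} with probability tending to one.
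\end{itemize}

Condition (A1) holds at every $\theta_0\ne0$ for all three penalties of \citet{zw}, namely $\sinh^2\theta$, $\theta^2$ and $\log(1+c_2\sinh^2\theta)$ with $c_2>0$. Condition (A2) is part of their setting. They search over the box
\[
\Omega_n=\{\psi:\ |\mu-\tilde\mu|\le c_\mu n^{-1/2},\ |\eta-\tilde\eta|\le c_\eta n^{-1/3},\ |\theta-\tilde\theta|\le c_\theta n^{-1/6}\},
\]
take every MPLE to solve \eqref{eq:score}, and assume that it lies in $\Omega_1$, the box with fixed half-widths $c_\mu,c_\eta,c_\theta$. Condition (A2) is automatic if $\Omega=\R^3$, if $\Omega=\Omega_1$, or if $\Omega=\Omega_n$ with $c_\mu\to\infty$ however slowly. In each of these cases a root-$n$ consistent point is interior with probability tending to one.

\subsection{Multifold cross validation}

Fix $K\ge2$ and split the indices, without reference to the data, into folds of sizes
\begin{equation}\label{eq:folds}
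n_j=n/K+O(\sqrt n),\qquad 1\le j\le K .
\end{equation}
This includes the equal folds of \citet{zw}. The subscripts $j$ and $-j$ refer to the $j$th fold and its complement. For a constant $\omega_0>0$, let $\lambda_{cv}$ minimise
\[
\cv_a(\lambda)=-\frac1K\sum_{j=1}^K l_j(\hat\psi_{-j,\lambda})
\]
over $0\le\lambda\le\omega_0n$. The cross-validated MPLE is the full-sample fit $\hat\psi_{\lambda_{cv}}$. The only property of $\lambda_{cv}$ needed for the theorem is
\begin{equation}\label{eq:basic}
\cv_a(\lambda_{cv})\le\cv_a(0).
\end{equation}

\section{Asymptotic theory}

Let $J$ be the Fisher information of one observation at $\psi_0$. We start with the classical properties of the likelihood, which involve neither the penalty nor cross-validation.

\begin{proposition}\label{prop:lik}
Let $\theta_0\ne0$. Then $J$ is positive definite, and the following hold for non-random index sets $A$ of size $m\to\infty$.
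\begin{itemize}
\item[(i)] $S_A/\sqrt m\to N(0,J)$ in distribution. For each fixed $M$, uniformly in $\|\psi-\psi_0\|\le M/\sqrt m$,
\[
\nabla^2l_A(\psi)=-mJ+O_p(\sqrt m),\quad
\nabla l_A(\psi)=S_A-mJ(\psi-\psi_0)+O_p(1),\quad
l_A(\psi)=O_p(1).
\]
\item[(ii)] For some constant $c>0$,
\[
\sup_{\psi\in\R^3}\big\{l_A(\psi)+cm\min(\|\psi-\psi_0\|^2,1)\big\}=O_p(1).
\]
\end{itemize}
\end{proposition}

All our index sets have size of order $n$. By uniformity, (i) therefore applies at any root-$n$ consistent point, however it depends on the data, and along the segment joining two such points. The next result contains Theorem 3.1 of \citet{zw}.

\begin{theorem}\label{th:main}
Let $\theta_0\ne0$, and assume (A1), (A2) and \eqref{eq:folds}. Then
\begin{equation}\label{eq:main}
\lambda_{cv}=O_p(1),\qquad \hat\psi_{\lambda_{cv}}=\psi_0+(nJ)^{-1}S+O_p(1/n).
\end{equation}
In particular, $\lambda_{cv}/\sqrt n\to0$ in probability and $\sqrt n(\hat\psi_{\lambda_{cv}}-\psi_0)\to N(0,J^{-1})$ in distribution. The same holds for any data-dependent non-negative coefficient that satisfies \eqref{eq:basic}.
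\end{theorem}

The limit law has mean zero and its covariance is the Cram\'er--Rao bound. This is asymptotic unbiasedness and efficiency in the sense of \citet{zw}, and the delta method carries it over to $(\mu,\sigma,\theta)$ and $(\mu,\sigma,\alpha)$. The coefficient $0$ also satisfies \eqref{eq:basic}, so $\hat\psi_{\lambda_{cv}}$ is within $O_p(1/n)$ of the maximum likelihood estimator.

The printed statement of \citet{zw} asks of the penalty only their condition (C1): $\pen\ge0$, $\pen(0)=\pen'(0)=0$, $\pen''(0)=2$, and $\pen(\theta)\to\infty$ as $|\theta|\to\infty$. Their proofs then take $\pen(\theta)=\sinh^2\theta$ and equal folds, both without loss of generality. We have relaxed these two conventions to (A1) and \eqref{eq:folds}. The following proposition, which is not used in proving the theorem, shows that neither can simply be dropped. Both of its penalties satisfy (C1).

\begin{proposition}\label{prop:ex}
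Let $\theta_0\ne0$, $K=2$, and $\Omega=\R^3$ or $\Omega_1$. Then $\lambda_{cv}/\sqrt n$ fails to tend to zero in probability in each of the following cases:
\begin{itemize}
\item[(a)] $n_1=n_2$ and $\pen(\theta)=\theta^2(\theta-\theta_0)^2/\theta_0^2$;
\item[(b)] $n_1=2n_2$ and $\pen(\theta)=\theta^2$.
\end{itemize}
\end{proposition}

\section{Discussion and Conclusion}

We have derived the efficiency of the cross-validated MPLE from the single inequality \eqref{eq:basic}. The penalised fits need not be unique or continuous in $\lambda$, and the bound $\omega_0$ plays no role. The theorem thus covers a search over $[0,\infty)$ or over any grid containing zero. The form of the density enters only through Proposition~\ref{prop:lik}.

The rate $O_p(1)$ shows that, away from symmetry, cross-validation penalises no more heavily in order of magnitude than the fixed coefficient of \citet{aav}. This agrees with the simulations of \citet{zw}, where the two estimators were almost identical under asymmetry. Like their Theorem 3.1, our result concerns a fixed $\theta_0\ne0$. Their statements for $\theta_0=0$ are separate results, which we neither use nor reprove.

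\appendix
\section{Proofs}

Statements about the sample are understood to hold with probability tending to one.

\begin{proof}[Proof of Proposition \ref{prop:lik}]
The function $r=\phi/\Phi$ satisfies $0<r(t)\le C(1+|t|)$ and $r'(t)=-r(t)\{t+r(t)\}$. Hence, for $\|\psi-\psi_0\|\le1$, the function $\log f(y;\psi)$ and its $\psi$-derivatives up to order three are bounded by one polynomial in $|y|$. Since $f\le2\sigma^{-1}\phi(x)$, all moments are finite and $\int f\,dy=1$ may be differentiated twice under the integral. So at $\psi_0$ the score of one observation has mean $0$ and covariance $J$, and its Hessian has mean $-J$.

The change of coordinates from $\psi$ to $(\xi,\eta,\alpha)$ is a diffeomorphism of $\R^3$. In the new coordinates the scores are
\[
\{x-\alpha r(\alpha x)\}/\sigma,\qquad x^2-1-\alpha x\,r(\alpha x),\qquad x\,r(\alpha x).
\]
Suppose that a linear combination of them vanishes identically at $\psi_0$. As $\alpha_0x\to+\infty$, the terms containing $r$ tend to zero, so the first two coefficients are zero. The third is then zero as well. Thus $J$ is positive definite; let $\kappa$ be its least eigenvalue.

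(i) The central limit theorem gives the limit of $S_A/\sqrt m$ and $\nabla^2l_A(\psi_0)=-mJ+O_p(\sqrt m)$. Write $d=\|\psi-\psi_0\|$. The law of large numbers, applied to the bound on the third derivatives, gives a constant $C'$ such that
\begin{equation}\label{eq:hess}
\|\nabla^2l_A(\psi)+mJ\|\le O_p(\sqrt m)+C'md\qquad\text{uniformly in } d\le1 .
\end{equation}
This proves the first expansion. The other two follow by integrating from $\psi_0$.

(ii) Put $\varepsilon=\min\{1,\kappa/(4C')\}$. For $d\le\varepsilon$ the right side of \eqref{eq:hess} is at most $\kappa m/2$, so
\[
l_A(\psi)\le\|S_A\|d-\frac{\kappa md^2}{4}\le\frac{2\|S_A\|^2}{\kappa m}-\frac{\kappa md^2}{8}.
\]
As $\|S_A\|^2/m=O_p(1)$, it remains to find $c'>0$ such that $l_A\le-c'm$ on $\{d\ge\varepsilon\}$.

Let $\bar y$ and $s^2$ be the mean and variance of $(y_i)_{i\in A}$. Since $\Phi\le1$ and $2/\pi<1$,
\[
\frac{l_A(\psi)}m\le-\eta-\frac{s^2+(\bar y-\xi)^2}{2e^{2\eta}}-\frac1m\sum_{i\in A}\log f(y_i;\psi_0).
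\]
The three sample quantities have finite limits, that of $s^2$ being positive. So the right side is at most $-1$ for all $(\xi,\eta)$ outside a fixed compact rectangle $R$.

On the compact set $\Theta=R\times[-\infty,\infty]$ of points $(\xi,\eta,\alpha)$, define $f$ at $\alpha=\pm\infty$ to be the half normal density $2\sigma^{-1}\phi(x)1\{\pm x\ge0\}$. Then $f$ is uniformly bounded and, for each $y$, upper semicontinuous on $\Theta$. Every point of $\Theta\setminus\{d<\varepsilon\}$ gives a distribution different from the true one, by identifiability or because its density vanishes on a half-line. By Jensen's inequality, the expected log-likelihood ratio at such a point is negative, possibly $-\infty$. By monotone convergence, the point has a neighbourhood $U$ with
\[
E\sup_U\log\{f(y_1;\cdot)/f(y_1;\psi_0)\}<0 .
\]
Finitely many of these neighbourhoods cover the compact set $\Theta\setminus\{d<\varepsilon\}$. The law of large numbers on each of them yields $c'$.
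\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\lambda=\lambda_{cv}$, $a_j=\hat\psi_{-j,0}$ and $b_j=\hat\psi_{-j,\lambda}$, so that \eqref{eq:basic} reads $\sum_jl_j(b_j)\ge\sum_jl_j(a_j)$. The labels (i) and (ii) refer to Proposition~\ref{prop:lik}.

\emph{Step 1: validation localises the fits.}
We have $l_{-j}(a_j)\ge l_{-j}(\psi^{(0)})=O_p(1)$. So $a_j$ is root-$n$ consistent by (ii), and $l_j(a_j)=O_p(1)$ by (i). Applying (ii) to the validation samples gives
\[
c\sum_jn_j\min(\|b_j-\psi_0\|^2,1)\le O_p(1)-\sum_jl_j(b_j)\le O_p(1)-\sum_jl_j(a_j)=O_p(1).
\]
Hence each $b_j$ is root-$n$ consistent too.

\emph{Step 2: the fits move in a common direction.}
By (A2), $\nabla l_{-j}(a_j)=0$ and $\nabla l_{-j}(b_j)=\lambda\pen'(\e_3^Tb_j)\e_3$. Subtraction gives $H_j(b_j-a_j)=\lambda\pen'(\e_3^Tb_j)\e_3$, where $H_j$ is the average of $\nabla^2l_{-j}$ over the segment from $a_j$ to $b_j$. By (i) and \eqref{eq:folds}, $H_j=-n\{(1-1/K)J+O_p(n^{-1/2})\}$. With (A1), this yields
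\begin{equation}\label{eq:move}
b_j-a_j=-\frac\lambda n\,v_j,\qquad v_j=v+O_p(n^{-1/2}),\qquad v=\frac{K\pen'(\theta_0)}{K-1}J^{-1}\e_3\ne0 .
\end{equation}

\emph{Step 3: the validation scores cancel.}
Let $G_j=\nabla l_j(a_j)$. Using $\nabla l_{-j}(a_j)=0$, and then (i) and \eqref{eq:folds},
\[
G_j=\nabla l_j(a_j)-\frac{\nabla l_{-j}(a_j)}{K-1}=S_j-\frac{S_{-j}}{K-1}+O_p(1).
\]
Thus $G_j=O_p(\sqrt n)$. Each observation belongs to one validation sample and to $K-1$ training samples, so $\sum_jG_j=O_p(1)$. It follows that
\[
\sum_jG_j^Tv_j=\Big(\sum_jG_j\Big)^Tv+\sum_jG_j^T(v_j-v)=O_p(1).
\]
By Taylor's formula, \eqref{eq:move} and (i), for some $\psi_j^*$ between $a_j$ and $b_j$,
\begin{align*}
0\le\sum_j\{l_j(b_j)-l_j(a_j)\}
&=-\frac\lambda n\sum_jG_j^Tv_j+\frac{\lambda^2}{2n^2}\sum_jv_j^T\nabla^2l_j(\psi_j^*)v_j\\
&=\frac\lambda n\Big[O_p(1)-\frac\lambda2\{v^TJv+o_p(1)\}\Big].
\end{align*}
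So either $\lambda=0$ or the square bracket is non-negative. Since $v^TJv>0$, we obtain $\lambda=O_p(1)$.

\emph{Step 4: refitting.}
As $\pen\ge0$, we have $l(\hat\psi_\lambda)\ge l(\psi^{(0)})-\lambda\pen(\theta^{(0)})=O_p(1)$, so $\hat\psi_\lambda$ is root-$n$ consistent by (ii). By (A2), $\nabla l(\hat\psi_\lambda)=\lambda\pen'(\hat\theta_\lambda)\e_3=O_p(1)$. Now (i) gives $S-nJ(\hat\psi_\lambda-\psi_0)=O_p(1)$, which proves \eqref{eq:main}. The limit law follows from that of $S/\sqrt n$.
\end{proof}

Equation \eqref{eq:score} was used only for the $2K+1$ fits $a_j$, $b_j$ and $\hat\psi_\lambda$. If the boundary of $\Omega$ can be active, as for $\Omega_n$ with fixed $c_\mu$, the same proof gives \eqref{eq:main} on the event that these fits solve \eqref{eq:score}, whatever its probability.

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Put $\Delta(\lambda)=\cv_a(\lambda)-\cv_a(0)$ and $m=n_2$. We show two things in each case. First, $\Delta(\lambda)=o_p(1)$ for any data-dependent $\lambda=o_p(\sqrt n)$. Second, for some non-random $\lambda_n\le\omega_0n$, the limit law of $\Delta(\lambda_n)$ gives positive mass to $(-\infty,0)$. Since $\Delta(\lambda_{cv})\le\Delta(\lambda_n)$, these facts rule out $\lambda_{cv}=o_p(\sqrt n)$.

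Define $a_j$, $b_j$ and $G_j$ as above, for a general $\lambda$. Whenever the $b_j$ are root-$n$ consistent, the calculations of Steps 2 and 3 give
\begin{gather*}
b_j-a_j=-\frac{\lambda\pen'(\e_3^Tb_j)}{n_{3-j}}\{J^{-1}\e_3+o_p(1)\},\qquad
G_j=S_j-\frac{n_j}{n_{3-j}}S_{3-j}+O_p(1),\\
2\Delta(\lambda)=\sum_{j=1}^2\Big\{\frac{n_j}2(b_j-a_j)^TJ(b_j-a_j)-G_j^T(b_j-a_j)\Big\}+o_p(1).
\end{gather*}

(a) Let $\lambda\le\omega_0n$. As $\pen(\theta_0)=0$, comparison with $\psi_0$ gives $l_{-j}(b_j)\ge0$, so $b_j$ is root-$n$ consistent by (ii). Put
\[
\tau=\e_3^TJ^{-1}\e_3,\qquad w=\frac{2\tau\lambda}{m+2\tau\lambda},\qquad u_j=\frac{\e_3^TJ^{-1}S_j}{\sqrt{m\tau}} .
\]
We have $\pen'(\theta)=2(\theta-\theta_0)+O((\theta-\theta_0)^2)$ and $\e_3^T(a_j-\psi_0)=\sqrt{\tau/m}\,u_{3-j}+O_p(1/n)$. Solving the relation for $b_j-a_j$, starting with its third coordinate, gives
\[
b_j-a_j=-\frac{w\,u_{3-j}}{\sqrt{m\tau}}J^{-1}\e_3+o_p(n^{-1/2}),\qquad
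2\Delta(\lambda)=\frac{w^2}2(u_1^2+u_2^2)-w(u_1-u_2)^2+o_p(1).
\]
The last expression is $o_p(1)$ if $\lambda=o_p(\sqrt n)$. For $\lambda_n=\omega_0n$, $w$ is a constant in $(0,1)$. The pair $(u_1,u_2)$ is asymptotically standard bivariate normal, and the quadratic form is negative near $(1,-1)$, as required.

(b) Let $\lambda=t\sqrt m$ with $t=O_p(1)$, and put $d_j=\min(\|b_j-\psi_0\|,1)$. The penalty is non-negative and locally Lipschitz, so comparison with $\psi_0$ gives $l_{-j}(b_j)\ge-C\lambda d_j$ for a constant $C$. By (ii), $cmd_j^2\le O_p(1)+C\lambda d_j$, and so $b_j$ is root-$n$ consistent. With $g=2\theta_0\e_3$, the formulas above give
\[
2\Delta(\lambda)=\frac98\,t^2g^TJ^{-1}g+\frac34\,t\,\frac{g^TJ^{-1}(S_1-2S_2)}{\sqrt m}+o_p(1).
\]
This is $o_p(1)$ if $t=o_p(1)$, and it has a non-degenerate normal limit for $\lambda_n=\sqrt m$.
\end{proof}

\end{document}
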